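\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\ts}{\theta^*}
\newcommand{\hth}{\hat\theta}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Sharp Initialization Thresholds for EM on a Two-component Gaussian Mixture with Fewer Samples than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

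\begin{abstract}
Klusowski and Brinda bounded the error of EM for a symmetric mixture of two Gaussians when the initializer lies in the intersection of a half space and a ball. Like the later global analysis of Wu and Zhou, their theorem needs the sample size $n$ to exceed the dimension $d$. We remove this requirement. If the signal-to-noise ratio $s$ is at least a constant multiple of $1+\sqrt{d/n}$, then EM attains the optimal rate from every point of a cone, and the cone is sharp up to a constant. A small enough random initializer succeeds under the same condition. When $d/n$ is at least polylogarithmic in $n$, we locate the boundary between success and failure for a random initializer of any norm. For the Gaussian initializer of Klusowski and Brinda, the threshold is $s\asymp\sqrt d/n^{1/3}$, against their sufficient condition $s\gtrsim\sqrt{d\log d}$, and we find the exact limiting probability of success.
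\end{abstract}

\section{Introduction}

The symmetric mixture of two Gaussians is the standard test case for the theory of the EM algorithm \cite{DLR}. Balakrishnan, Wainwright and Yu \cite{BWY} bounded the error of the sample iterates started in a ball around the truth. Klusowski and Brinda \cite{KB} enlarged that region and showed that a random initializer can land in it when $s\gtrsim\sqrt{d\log d}$. Global convergence of the population iterates was proved in \cite{XHM,DTZ}, and local guarantees for more components appear in \cite{KC}. Wu and Zhou \cite{WZ} showed that the sample iterates from a small random initializer are minimax up to logarithmic factors, for bounded $s$ and $n\gtrsim d\log^3d$.

The guarantees in \cite{BWY,KB,WZ} all take $n\gtrsim d$, although a strong signal can be estimated from about $d/s^2$ observations. For $d>n$, the closest work concerns Lloyd's algorithm. Lu and Zhou \cite{LZ} give it a basin of attraction when $s\gtrsim1+\sqrt{d/n}$, and a sufficient condition for random initialization. Ndaoud \cite{Nd} improves the iteration by deleting the diagonal of the Gram matrix. The papers \cite{SL,Led} show that nearly every partition is a fixed point when noise and dimension are high, and \cite{Led} remarks that the effect appears to extend to EM.

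This paper extends the main theorem of \cite{KB} to the whole range $n\gtrsim d/s^2$, with the optimal error and a sharp cone of initializers. We then determine when a random initializer reaches that cone. For $d\gg n$ the answer depends on the norm of the initializer, through an explicit infinite product. This dependence comes from the soft labels of EM and has no analog for Lloyd's algorithm, which ignores the norm. As in \cite{KB}, we assume that $s$ exceeds a constant, so the weak signals treated in \cite{WZ} are outside our scope.

Section~\ref{sec:em} fixes notation. Section~\ref{sec:bounds} gives the error bound and its sharpness, and Section~\ref{sec:init} gives the thresholds for random initialization. The longer proofs are in the Appendix (Section~\ref{sec:app}).

\section{EM iterates}\label{sec:em}

We observe an iid sample $Y_1,\dots,Y_n$ from $\frac12N(\ts,\sigma^2I_d)+\frac12N(-\ts,\sigma^2I_d)$, where $d\ge2$ and $\sigma$ is known. All vectors are measured in units of $\sigma$. Thus $\sigma=1$, and the signal-to-noise ratio is $s:=\|\ts\|$. The EM update is
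\[
\hth_{t+1}=M_n(\hth_t),\qquad M_n(\theta):=\frac1n\sum_iY_i\tanh\langle Y_i,\theta\rangle .
\]
Every step uses the same sample.

Write $Y_i=\eta_iX_i$ with $X_i=\ts+\xi_i$, where the labels $\eta_i$ are uniform signs and the $\xi_i$ are standard normal. Let $Y$, $X$ and $\Xi$ be the matrices with rows $Y_i$, $X_i$ and $\xi_i$. Scalar functions act on vectors coordinatewise. Since $\tanh$ is odd, $M_n$ is odd and
\[
M_n(\theta)=Y^\top\tanh(Y\theta)/n=X^\top\tanh(X\theta)/n .
\]
Choose coordinates with $\ts=se_1$, and split $\theta=(a,w)\in\R\times\R^{d-1}$ and $Y=[\,x\ \ W\,]$ accordingly. The matrix $W$ is standard normal and independent of $(x,\eta)$.

For $v\in\R^n$ put $\|v\|_n:=\|v\|/\sqrt n$. Matrix norms are operator norms unless stated otherwise. The variable $Z$ is standard normal, with density $\varphi$ and cdf $\Phi$. The letters $c$ and $C$ denote positive absolute constants that may change between lines, while $c_1,\dots,c_4$ are fixed absolute constants.

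\section{Iteration error bounds}\label{sec:bounds}

Fix $\delta\in(0,1/2]$. Our only assumption in this section is
\begin{equation}\label{snr}
s\ge c_1(1+\epsilon),\qquad\text{where }\ \epsilon:=\sqrt{\frac{d+\log(1/\delta)}{n}} .
\end{equation}
Define a cone and a region around $\ts$ by
\[
\cC_r:=\{(a,w):a>0,\ sa\ge r\|w\|\}\qquad\text{and}\qquad\cR:=\{(a,w):a\ge\max(c_3s,\|w\|)\}.
\]
For $a>0$, put $b(\theta):=sa/\|w\|\in(0,\infty]$ and $\pi(\theta):=\min\{1,b(\theta),sa\}$.

The next two lemmas hold on an event $\cE$ of probability at least $1-\delta$, constructed in Section~\ref{sec:event}. The first gives contractivity on $\cR$. The second will show that the cone is stable and is carried into $\cR$.

\begin{lemma}\label{contract}
Let $\gamma:=e^{-c_4s^2}$ and $\Delta:=\sqrt{d/n}+C\sqrt{\log(1/\delta)/n}+C\epsilon^2/s$. For all $\theta\in\cR$,
\[
\|M_n(\theta)-\ts\|\le\gamma\|\theta-\ts\|+\Delta .
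\]
Moreover, $\|M_n(\theta)\|\le2s$ for all $\theta\in\R^d$.
\end{lemma}

\begin{lemma}\label{escape}
If $\theta\in\cC_{c_2\epsilon}$ and $M_n(\theta)=(a',w')$, then
\[
a'\ge c_3s\,\pi(\theta)\qquad\text{and}\qquad\|w'\|\le\frac{C(1+\epsilon)\,\pi(\theta)}{\min\{1,b(\theta)\}} .
\]
\end{lemma}

\begin{theorem}\label{main}
Assume \eqref{snr}. With probability at least $1-\delta$, simultaneously for all $\hth_0\in\cC_{c_2\epsilon}$ and all $t\ge t_0:=1+\lceil\log(1/\pi(\hth_0))/\log s\rceil$,
\begin{equation}\label{bound}
\|\hth_t-\ts\|\le3s\,\gamma^{t-t_0}+\frac1{1-\gamma}\left(\sqrt{\frac dn}+C\sqrt{\frac{\log(1/\delta)}n}+\frac{C\epsilon^2}s\right).
\end{equation}
\end{theorem}

\begin{proof}
Work on $\cE$. Let $\theta\in\cC_{c_2\epsilon}$ and $\theta'=M_n(\theta)$. For $c_1$ large, Lemma~\ref{escape} and \eqref{snr} give
\[
b(\theta')\ge s\min\{1,b(\theta)\}\ge c_2\epsilon\qquad\text{and}\qquad\pi(\theta')\ge\min\{1,s\pi(\theta)\}.
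\]
They also give $\theta'\in\cR$ whenever $\pi(\theta)=1$. On $\cR$ we have $b\ge s>c_2\epsilon$ and $\pi=1$, so $\cR$ is stable. Hence $\hth_t\in\cR$ for all $t\ge t_0$. Now iterate Lemma~\ref{contract}, starting from $\|\hth_{t_0}-\ts\|\le3s$.
\end{proof}

\begin{remark}
Theorem 2 of \cite{KB} needs $n\gtrsim r^2s^2d\log(1/\delta)$, $\langle\hth_0,\ts\rangle\ge s^2/2$ and $\|\hth_0\|\le rs$, where $r\lesssim s/\sqrt{\log(es)}$. Its statistical error is of order $rs^2\sqrt{d\log(1/\delta)/n}$. Under these conditions, and for $s$ above a constant, every such initializer lies in our cone and has $t_0=1$.

For fixed $\delta$, the limiting error in \eqref{bound} is $(1+o(1))\sqrt{d/n}$ as $d$, $s$ and $ns^2/d$ grow. This is the error of the sample mean with known labels. Even with known labels, the minimax error over $\|\ts\|\le s$ is of order $\min\{s,\sqrt{d/n}\}$, so the requirement $n\gtrsim d/s^2$ cannot be weakened.
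\end{remark}

The cone is also the best possible, up to the constant in its index.

\begin{proposition}\label{sharp}
Assume \eqref{snr}, and let $r=\sqrt{d/n}/16$. With probability at least $1-\delta-e^{-cd}$, the cone $\cC_r$ contains an initializer whose iterates enter $-\cR$. It also contains one whose iterates stay at distance at least $s/\sqrt2$ from both $\ts$ and $-\ts$ forever.
\end{proposition}

\section{Initialization strategy}\label{sec:init}

From now on, estimating $-\ts$ counts as estimating $\ts$. A random direction has $b\approx s/\sqrt d$, so it typically misses both cones $\pm\cC_{c_2\epsilon}$ unless $s\gtrsim d/\sqrt n$. The question is whether its iterates enter them later.

They do if the initializer is small, because EM then begins as the power method. This idea is due to \cite{DTZ}; see also \cite{WZ,SS}.

\begin{proposition}\label{small}
Assume \eqref{snr}. Let $\Lambda$ be the top eigenvalue of $Y^\top Y/n$, and let $k:=\lceil\log_2(20\sqrt d/\delta)\rceil$. Take $\hth_0=\tau u$, where $u$ is uniform on the unit sphere, independent of the data, and $0<\tau\le n^{-1/2}(2\Lambda)^{-k}$. With probability at least $1-2\delta$, the bound \eqref{bound} holds for one of $\pm\ts$, with $t_0=k+1+\lceil\log(1/\tau)/\log s\rceil$. For the largest permitted $\tau$, we have $t_0\le C\log(nd/\delta)$.
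\end{proposition}

In high dimensions, some such smallness is necessary. Let $n\to\infty$, with all other parameters depending on $n$, and put
\[
\lambda:=\frac dn,\qquad K:=\frac{ns^2}d,\qquad L:=\log^2n,\qquad\psi(r):=\E\sech^2(rZ).
\]
Note that $c/\max(1,r)\le\psi(r)\le1/\max(1,r)$. We say that
\begin{itemize}
\item EM \emph{succeeds} if $\limsup_t\min_\pm\|\hth_t\pm\ts\|\le2\sqrt{d/n}=2s/\sqrt K$;
\item EM \emph{fails} if $|\langle\hth_t,\ts\rangle|\le s^2/K$ for every $t\ge1$.
\end{itemize}
When EM fails, every iterate after the start has error at least $(1-1/K)s$, which is essentially the error of the estimate $0$.

\begin{theorem}\label{phase}
Suppose $\min\{\lambda,K\}\ge L^{20}$. Let $\hth_0=(a_0,w_0)$ be non-random, with $\tau:=\|w_0\|>0$ and $|a_0|\ge\tau/(L\sqrt d)$. Put $b:=s|a_0|/\tau$ and
\[
\Gamma:=Kb\prod_{t=0}^\infty\big(1+K\psi(\tau\lambda^t)\big).
\]
If $\Gamma\ge L^{50}$, then EM succeeds with probability tending to one. If $\Gamma\le L^{-50}$, then EM fails with probability tending to one.
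\end{theorem}

The formula can be read as follows. Each observation contributes to the center against which it is next compared, and this multiplies the scale of the scores $\langle Y_i,\hth_t\rangle$ by $\lambda$ until they saturate. At step $t$, a fraction of about $\psi(\tau\lambda^t)$ of the labels is still undecided. Only those respond to the signal, so the bias toward the true labels grows by the factor $1+K\psi(\tau\lambda^t)$. Once the labels are hard, a bias of $1/K$ is needed to move them.

\begin{corollary}\label{cor}
Suppose $\min\{\lambda,K\}\ge L^{20}$, and let $\hth_0$ be uniform on the sphere of radius $n^\beta$, independent of the data, for a fixed $\beta\in\R$. The following hold with probability tending to one.
\begin{enumerate}[(i)]
\item Let $\lambda=n^{\alpha+o(1)}$ and $K=n^{u+o(1)}$ with $\alpha,u>0$. Then EM succeeds if
\[
\frac{3u}2+\sum_{t\ge0}\big(u-(\beta+t\alpha)_+\big)_+>\frac12,
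\]
and fails if the opposite strict inequality holds.
\item Let $\beta=0$, $\log\lambda=o(\log n)$ and $\log K/\sqrt{\log n\log\lambda}\to u<\infty$. Then EM succeeds if $u>1$ and fails if $u<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
With probability tending to one, $\tau\asymp n^\beta$ and $L^{-1}\le b/\sqrt{K/n}\le L$. Condition on $\hth_0$ and apply Theorem~\ref{phase}. In (i), $\log\Gamma/\log n$ tends to the left side of the display minus $1/2$. In (ii), summing $\log K-t\log\lambda+O(1)$ over $t\le\log K/\log\lambda$ gives
\[
\log\Gamma=\frac{\log^2K}{2\log\lambda}-\frac{\log n}2+O(\log K)=\Big(\frac{u^2-1}2+o(1)\Big)\log n .\qedhere
\]
\end{proof}

For example, let $d=n^2$, so that estimation is possible once $s^2\gg n$. For $j=0,1,2,\dots$, a random initializer of norm $n^{-j}$ has its threshold at $s^2=n^{1+1/(2j+5)}$. Part (ii) shows that a unit initializer needs a superpolylogarithmic $s$ even when $d/n$ is only polylogarithmic.

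Klusowski and Brinda draw $\hth_0$ from $N(0,(\hat T_++1/2)I_d)$, where $\hat T$ estimates $s^2$. For initializers this large we can resolve the critical window.

\begin{theorem}\label{window}
Suppose $\lambda\ge L^{20}$, $K\to\infty$ and $ns^3/d^{3/2}\to\omega\in[0,\infty]$. Let $\hth_0=\varrho G$, where $G\sim N(0,I_d)$ is independent of the data and $\varrho\ge1/\sqrt2$ may depend on the data. Then
\[
\P(\text{EM succeeds})\to2\Phi\Big(-\frac{\sqrt{\pi/2}}{\omega}\Big),
\]
and the probability that EM fails tends to one minus this limit.
\end{theorem}

\begin{remark}
We have not optimized the powers of $L$. Theorem~\ref{main} and Propositions~\ref{sharp} and~\ref{small} hold for every ratio $d/n$. The threshold for an initializer of general norm when $n\le d\le nL^{20}$ is left open.
\end{remark}

\section{Appendix}\label{sec:app}

\subsection{Standard tools and the event $\cE$}\label{sec:event}

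Write $\|F\|_{(p)}:=(\E|F|^p)^{1/p}$. We use the following known facts.
\begin{enumerate}[(T1)]
\item A Lipschitz function $F$ of a standard normal vector satisfies $\|F-\E F\|_{(p)}\le C\sqrt p\,\big\|\|\nabla F\|\big\|_{(p)}$ for $p\ge2$. If $F$ is $1$-Lipschitz, then $\P(F\ge\E F+r)\le e^{-r^2/2}$ \cite{Pi}.
\item For $k\le l$, the singular values of a $k\times l$ standard normal matrix lie within $\sqrt k+r$ of $\sqrt l$ with probability at least $1-2e^{-r^2/2}$ \cite{DS}.
\item (Sudakov--Fernique.) Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum \cite{AT}.
\item A class of $[-1,1]$-valued functions of VC-subgraph dimension $V$ has empirical mean-square covering numbers at most $(C/r)^{CV}$. Its sample means are uniformly within $C\sqrt{(V+\log(1/\delta))/n}$ of their expectations, with probability $1-\delta$. By Dudley's inequality, $\varsigma$ times this bound holds for $\sup_{p\in\mathcal T}|\langle x,p\rangle|/n$ if $x$ has independent centered $\varsigma^2$-sub-Gaussian entries and $\mathcal T$ has $\|\cdot\|_n$-radius at most $C$ and such covering numbers \cite{vdVW,Ve}.
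\end{enumerate}

Let $\cE$ be the event that the following hold, for all unit vectors $v$, intervals $J$ and vectors $w$:
\begin{gather}
\|\Xi\|\le C(1+\epsilon)\sqrt n,\label{E1}\\
\|(|\Xi v|-s/8)_+\|_n\le\nu:=2e^{-s^2/256}+C\epsilon,\label{E2}\\
\|M_n(\ts)-\ts\|\le\sqrt{d/n}+C\sqrt{\log(1/\delta)/n},\label{E3}\\
n^{-1}\#\{i:x_i\ge s,\ \langle W_i,v\rangle\in J\}\ge\P(Z\in J)/4-C\epsilon,\label{E4}\\
|\langle x,\tanh(Ww)\rangle|/n\le Cs\epsilon\min\{1,\|w\|\}\quad\text{(required only if $\epsilon\le1$).}\label{E5}
\end{gather}
For suitable $C$, each has probability at least $1-\delta/5$, as we now check. The bounds \eqref{E1} and \eqref{E4} follow directly from (T2) and (T4).

For \eqref{E2}, note that $\|(|y|-r)_+\|=\sup_{\|u\|\le1}(\langle u,y\rangle-r\|u\|_1)$. For unit $v,v'$,
\[
\|uv^\top-u'v'^\top\|_F^2=\|u-u'\|^2+\langle u,u'\rangle\|v-v'\|^2 .
\]
So (T3) lets us replace $\langle u,\Xi v\rangle$ by $\langle u,g\rangle+\langle v,g'\rangle$, with $g,g'$ independent and standard normal. Since $\E(|Z|-r)_+^2\le2e^{-r^2/2}$, the expected supremum over $v$ is at most $\sqrt{2n}\,e^{-r^2/4}+\sqrt d$. Now apply (T1).

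For \eqref{E3}, the first coordinate of $M_n(\ts)$ averages the $2$-Lipschitz function $y\tanh(sy)$ over $N(s,1)$ variables. Its mean is $s$ because the score has mean zero. Given $x$, the other coordinates are iid centered normal with variance at most $1/n$. Apply (T1) to each part.

For \eqref{E5}, condition on $W$, where we may assume $\|W\|\le C\sqrt n$. The $x_i$ are centered and $(1+s^2)$-sub-Gaussian. By (T4), it suffices to cover the vectors $\tanh(Ww)/\min\{1,\|w\|\}$ by $(C/r)^{Cd}$ balls of radius $r$. Those with $\|w\|\ge1$ come from a bounded class of VC-subgraph dimension $O(d)$. The others are $p_{\tau,v}=\tanh(\tau Wv)/\tau$ with $\tau\le1$, and these are $C$-Lipschitz in the unit vector $v$. For fixed $v$, each coordinate keeps its sign and decreases in modulus with $\tau$, so
\[
\|p_{\tau,v}-p_{\tau',v}\|_n^2\le\big|\|p_{\tau,v}\|_n^2-\|p_{\tau',v}\|_n^2\big| .
\]
Thus $1+C/r^2$ balls cover each such curve, and a net in $v$ completes the cover.

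\subsection{Stability and contractivity}

The constants are chosen in the order $c_2,c_3,c_4,c_1$, with $c_3\le1$. We need one elementary fact. If $r>0$ and $\|p-r\mathbf 1\|_n\le r/10$, then
\begin{equation}\label{fact}
\frac1n\sum_i\tanh p_i\ge\frac{\min(1,r)}3\qquad\text{and}\qquad\|\tanh p\|_n\le2\min(1,r).
\end{equation}
For $r\le1$, the mean is at least $\tanh r-r/10$. For $r>1$, at most $n/25$ coordinates of $p$ are below $1/2$. The second bound follows from $|\tanh y|\le\min(1,|y|)$.

\begin{proof}[Proof of Lemma~\ref{escape}]
Write $b=b(\theta)$, $\pi=\pi(\theta)$ and $m=\tanh(X\theta)$. We have $X\theta=sa\mathbf1+\Xi\theta$, and by \eqref{E1},
\begin{equation}\label{noise}
\|\Xi\theta\|_n\le C(1+\epsilon)(1/s+1/b)\,sa .
\end{equation}
Since $b\ge\epsilon$, this gives $\|m\|_n\le\min\{1,Csa/\min(1,b)\}\le C\pi/\min(1,b)$. Now $M_n(\theta)=\bar m\ts+\Xi^\top m/n$, where $\bar m$ is the mean of $m$. The last term has norm at most $C(1+\epsilon)\|m\|_n$, which proves the bound on $w'$.

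Let $A$ be a large absolute constant, and suppose first that $b\ge A(1+\epsilon)$. Then \eqref{noise} is at most $sa/10$, so \eqref{fact} gives $\bar m\ge\pi/3$. Hence $a'\ge s\pi/3-C(1+\epsilon)\pi\ge s\pi/4$.

Now suppose $b<A(1+\epsilon)$. Taking $c_2\ge2A$ forces $\epsilon\le1$ and $b\le2A$. Write $w=\tau v$ with $\|v\|=1$, and let $y=Wv$. Then
\[
a'=\frac1n\sum_ix_i\tanh(\tau y_i)+\frac1n\sum_ix_i\big[\tanh(ax_i+\tau y_i)-\tanh(\tau y_i)\big].
\]
Every term of the second sum is non-negative. Since $sa=\tau b$, a term with $x_i\ge s$ is at least
\[
s\int_{-1}^1\tau\sech^2(\tau r)\,\mathbb I\{r-b\le y_i\le r\}\,dr .
\]
By \eqref{E4} and \eqref{E5}, $a'\ge2s\tanh(\tau)(cb-C\epsilon)-Cs\epsilon\min(1,\tau)$. For $c_2$ large, this is at least $csb\min(1,\tau)\ge cs\pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{contract}]
By \eqref{E1} and \eqref{snr}, $\|X\|\le2s\sqrt n$, which gives the last claim. Let $\theta\in\cR$ and $v=\theta/\|\theta\|$, so that $\langle\ts,v\rangle\ge s/2$. Let $I$ be the set of $i$ with $|\langle\xi_i,v\rangle|\ge s/4$ or $|\xi_{i1}|\ge s/4$. By \eqref{E2}, $|I|\le Cn\nu^2/s^2$. A second use of \eqref{E2} bounds the submatrix with rows in $I$:
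\[
\|X_I\|\le(s+s/8)\sqrt{|I|}+\nu\sqrt n\le C\nu\sqrt n .
\]
These rows therefore contribute to $M_n(\theta)-M_n(\ts)$ a vector of norm at most
\[
\frac1n\min\big\{\|X_I\|^2\|\theta-\ts\|,\ 2\|X_I\|\sqrt{|I|}\big\}\le Ce^{-s^2/128}\|\theta-\ts\|+\frac{C\epsilon^2}s .
\]
For $i\notin I$, both $\langle X_i,\theta\rangle$ and $\langle X_i,\ts\rangle$ are at least $c_3s^2/4$. Since $\sech^2y\le4e^{-2|y|}$, those rows contribute at most $16s^2e^{-c_3s^2/2}\|\theta-\ts\|$. Adding \eqref{E3} proves the lemma.
\end{proof}

\subsection{Small initializers}

Let $\hat\Sigma=X^\top X/n=Y^\top Y/n$. On $\cE$, \eqref{E1} gives $\|\hat\Sigma-s^2e_1e_1^\top\|\le Cs^2/c_1$. For $c_1$ large, it follows that $\Lambda\in[s^2/2,2s^2]$, that the other eigenvalues are at most $\Lambda/2$, and that a top unit eigenvector $\hat v$ satisfies $\|\hat v-e_1\|\le1/20$.

From $|\tanh y|\le|y|$ and $|\tanh y-y|\le|y|^3$, we get $\|M_n(\theta)\|\le\Lambda\|\theta\|$ and $\|M_n(\theta)-\hat\Sigma\theta\|\le n\Lambda^2\|\theta\|^3$. If $\hth_0=\tau u$ with $\|u\|=1$, telescoping gives $\|\hth_k-\hat\Sigma^k\hth_0\|\le n\Lambda^{3k}\tau^3$. Hence, for every $k$,
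\begin{equation}\label{power}
\big\|\hth_k/(\tau\Lambda^k)-\langle u,\hat v\rangle\hat v\big\|\le2^{-k}+n\Lambda^{2k}\tau^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{small}]
With probability at least $1-\delta$, $|\langle u,\hat v\rangle|\ge\delta/\sqrt d$. The right side of \eqref{power} is then at most $|\langle u,\hat v\rangle|/10$. So one of $\pm\hth_k$ has $a\ge\|w\|$ and $a\ge\tau$. That point lies in $\cC_{c_2\epsilon}$ and has $\pi\ge\tau$, and Theorem~\ref{main} applies to it.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sharp}]
Write $\hat v=(\cos\vartheta,v'\sin\vartheta)$ with $\|v'\|=1$ and $\vartheta\in[0,\pi/2)$. Then $\|(\hat\Sigma-\Lambda I)e_1\|\le\Lambda\sin\vartheta$. The last $d-1$ coordinates of this vector form $W^\top x/n$, whose norm is at least $\|x\|\sqrt d/(2n)$ with probability $1-e^{-cd}$. On $\cE$ we have $\|x\|\ge s\sqrt n/2$, so $\sin\vartheta\ge\sqrt{d/n}/(8s)$.

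Let $u$ be the unit vector along $(\frac12\tan\vartheta,-v')$. Then $u\in\cC_r$ and $\langle u,\hat v\rangle<0$. Taking $k$ large and then $\tau$ small in \eqref{power} puts $\hth_k$ in $-\cC_{c_2\epsilon}$, so the iterates enter $-\cR$.

Let $U_\pm$ be the set of initializers whose iterates enter $\pm\cR$. These sets are disjoint because $\cR$ is stable. They are open because $\cR$ lies in the interior of $\cC_{c_2\epsilon}$. Both meet the convex set $\cC_r$, so some point of $\cC_r$ lies in neither. Its iterates avoid $\pm\cC_{c_2\epsilon}$ and thus have $|a|\le\|w\|$, which gives the distance bound.
\end{proof}

\subsection{The recursion for the labels}

From here on, $\lambda\ge L^{20}$, $K\to\infty$ and $n$ is large. Put
\[
\kappa:=L^{-4},\quad\chi:=x/s,\quad S:=WW^\top/d,\quad H:=S-I .
\]
Let $m_t:=\tanh(Y\hth_t)$ and $\mu_t:=\langle\chi,m_t\rangle/n$. Then $\hth_{t+1}=(s\mu_t,W^\top m_t/n)$, so EM fails exactly when $K|\mu_t|\le1$ for all $t\ge0$. In Gram matrix form, as used in \cite{Nd} for Lloyd's algorithm, the update is
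\begin{equation}\label{labels}
m_{t+1}=\tanh\big(\lambda(m_t+K\mu_t\chi+Hm_t)\big).
\end{equation}

With probability tending to one, $\cE$ holds with $\delta=1/n$, and
\begin{equation}\label{good}
\|\chi-\eta\|_\infty\le\kappa,\qquad\|H\|\le C/\sqrt\lambda,\qquad|\langle p,Hq\rangle|\le C\sqrt{rL/d}\,\|p\|\|q\|,
\end{equation}
the last for all $r$ and all $r$-sparse $p,q$. Indeed, the first bound holds because $s\ge L^{10}$. The others follow from (T2), with a union bound over supports. In particular, the entries of $H$ are at most $C\sqrt{L/d}$ in modulus.

\begin{lemma}\label{criteria}
Fix $\zeta\in(0,1/4)$. On the events just listed, the following hold for each $t$.
\begin{enumerate}[(i)]
\item If $\mu_t\ne0$ and $K|\mu_t|\ge4c_2\|m_t\|_n$, then EM succeeds.
\item If $K|\mu_t|\ge1+3\zeta$, then EM succeeds.
\item Suppose that $K=o(\sqrt n)$, that $K|\mu_t|\le1-3\zeta$, and that all but $2\sqrt n$ indices satisfy $|m_{t,i}|\ge1-1/n$ and $|(Hm_t)_i|\le\zeta$. Then $K|\mu_{t'}|\le1$ for all $t'\ge t$.
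\end{enumerate}
\end{lemma}

\begin{proof}
(i) The point $\hth_{t+1}=(a,w)$ has $s|a|=K\lambda|\mu_t|$ and $\|w\|\le2\sqrt\lambda\|m_t\|_n$. Since $\epsilon\le2\sqrt\lambda$, it lies in $\pm\cC_{c_2\epsilon}$. Apply Theorem~\ref{main}.

(ii) Say $\mu_t>0$. As $\|Hm_t\|_n\to0$, all but $o(n)$ indices have $|(Hm_t)_i|\le\zeta$. For those, \eqref{labels} gives $\eta_im_{t+1,i}\ge\tanh(\lambda\zeta)$. Thus $\mu_{t+1}\to1$, and (i) applies.

(iii) Suppose that at time $t'$ the non-exceptional indices have kept their signs and still have modulus at least $1-1/n$. Then $\|m_{t'}-m_t\|_1\le5\sqrt n$. Hence $K|\mu_{t'}-\mu_t|=o(1)$ and $\|H(m_{t'}-m_t)\|_\infty\le C\sqrt{L/\lambda}=o(1)$, uniformly in $t'$. By \eqref{labels}, each of these indices has $\sign(m_{t,i})\,m_{t'+1,i}\ge\tanh(\lambda\zeta)\ge1-1/n$. This completes the induction.
\end{proof}

Given the direction of $\hth_0$, we may assume by symmetry that $a_0>0$ and that $z:=Ww_0/\|w_0\|$ is the first column of $W$. Then $m_0=\tanh(\tau(b\chi+z))$, where $\tau=\|w_0\|$ and $b=sa_0/\tau$. We also condition on $(x,\eta)$, assuming the first bound in \eqref{good}.

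\begin{proof}[Proof of Theorem~\ref{window}]
Here $b=(1+o_P(1))|G_1|\sqrt{K/n}$, and $\tau\ge\sqrt d/2$ with probability tending to one. Condition on $G$, and let $m^*=\sign(b\chi+z)$. The expected number of indices with $|b\chi_i+z_i|\le2(\log n)/\sqrt d$ is $o(\sqrt n)$. All other indices have $|m_{0,i}-m_i^*|\le1/n$, whatever the value of $\varrho$. Thus $\|m_0-m^*\|_1=o_P(\sqrt n)$.

The $m_i^*$ are independent, with means $2\Phi(b\chi_i)-1$. Since $b\sqrt n\to\infty$ in probability, Chebyshev's inequality gives $\mu_0=(1+o_P(1))(2\Phi(b)-1)$. As $K^{3/2}/\sqrt n=ns^3/d^{3/2}$, we conclude that
\[
K\mu_0\to\sqrt{2/\pi}\;\omega|Z|\quad\text{in distribution on }[0,\infty].
\]

Next, $m_j^*$ depends on $W$ only through the row $W_j$, and
\[
(Hm^*)_i=H_{ii}m_i^*+\frac1d\Big\langle W_i,\sum_{j\ne i}m_j^*W_j\Big\rangle .
\]
Given the other rows, the last term is centered normal. Its standard deviation is at most $2/\sqrt\lambda$ when those rows form a matrix of norm at most $2\sqrt d$. Hence $\|Hm^*\|_\infty=o_P(1)$, and then $\|Hm_0\|_\infty=o_P(1)$ by \eqref{good}. If $\omega<\infty$, we also have $K=O(n^{1/3})$. Apply parts (ii) and (iii) of Lemma~\ref{criteria} at $t=0$, and let $\zeta\downarrow0$.
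\end{proof}

\subsection{Response to a prescribed signal}

For Theorem~\ref{phase} we must follow many steps on the same data. We replace the feedback $K\mu_t$ in \eqref{labels} by a prescribed sequence and prove estimates that are uniform in that sequence. Put
\[
\tau_t:=\tau\lambda^t,\quad\rho_t:=\min\{\tau_t,n^{1/3}\},\quad\bar\rho_t:=\max\{1,\rho_t\},\quad g_t(y):=\tanh(\rho_ty)/\rho_t .
\]
Call a non-random integer $T\le\log n$ a \emph{horizon} if $T=0$ or $\tau_{T-1}\le n^{1/3}L^{-10}$. Then $\rho_t=\tau_t$ and $\rho_{t+1}\ge L^{10}\rho_t$ for $t<T$. Let $\cF$ be the set of $f=(f_0,\dots,f_T)$ with $|f_0|\le\kappa$ and $|f_{t+1}|\le\kappa/\bar\rho_t$. Define
\begin{equation}\label{forced}
y_0=f_0\chi+z,\qquad v_t=g_t(y_t),\qquad y_{t+1}=f_{t+1}\chi+Sv_t,
\end{equation}
and
\[
D_t:=\operatorname{diag}g_t'(y_t),\qquad N_t:=\operatorname{tr}D_t,\qquad B_t:=\frac{\langle\chi,\tanh(\tau_ty_t)\rangle}{n\rho_t\psi(\rho_t)} .
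\]

\begin{lemma}\label{response}
Let $T$ be a horizon. With probability tending to one, for all $f\in\cF$ and $t\le T$, we have $\|y_t\|_n\le C$ and
\begin{gather}
\|Hv_t\|_\infty\le2\kappa/\bar\rho_t,\qquad N_t\le CL^2n/\bar\rho_t,\label{R1}\\
\Big|B_t-\sum_{j\le t}f_j\Big|\le CL^{-2}\sum_{j\le t}|f_j|+CL^2\sqrt{\bar\rho_t/n}.\label{R2}
\end{gather}
\end{lemma}

Step 2 below is a leave-one-out argument. Such arguments were used for random initialization in \cite{CCFM} and for message passing in \cite{BHX}.

\begin{proof}
Fix $f\in\cF$ until Step 4. In Steps 1--3, we allow $W$ to have any number of rows up to $n$, and $\chi$ to be any fixed vector with $\|\chi\|_\infty\le2$. For all these systems at once, we prove by induction on $t$ that
\begin{equation}\label{ind}
\E g_t'(y_{t,i})\le2\psi(\rho_t)\quad\text{for every }i .
\end{equation}
Only \eqref{ind} passes from one $t$ to the next, so constants do not accumulate.

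\emph{Step 1: smoothness.} Let $\cK$ be the convex set of $W$ with $\|W\|\le\sqrt d+4\sqrt n$ and $\|z\|\le4\sqrt n$. On $\cK$ we have $\|S\|^t\le2$ for $t\le\log n$. Hence $\|y_t\|\le C\sqrt n$ and $\|v_t\|\le C\sqrt n/\bar\rho_t$. Differentiating along a direction $\dot W$ of unit Frobenius norm gives
\begin{equation}\label{diff}
\dot y_{t+1}=SD_t\dot y_t+\dot Sv_t,\qquad\|\dot Sv_t\|\le2\|W\|\|v_t\|/d\le C/\sqrt\lambda .
\end{equation}
So $y_t$ is $C$-Lipschitz on $\cK$. Off $\cK$, an event of probability at most $e^{-cn}$, we redefine \eqref{forced} by replacing $W$ with its Frobenius projection onto $\cK$. The norm and Lipschitz bounds then hold everywhere. Where $W\in\cK$ and $\|H\|\le C/\sqrt\lambda$, we also have
\begin{equation}\label{partials}
\begin{aligned}
\frac{\partial y_{t,i}}{\partial z_i}&=\prod_{k<t}g_k'(y_{k,i})+O(L/\sqrt\lambda),\\
\frac{\partial y_{t,i}}{\partial\chi_i}&=\sum_{j\le t}f_j\Big(\prod_{j\le k<t}g_k'(y_{k,i})+O(L/\sqrt\lambda)\Big).
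\end{aligned}
\end{equation}
The function $\sqrt{N_t}=\|\sech(\rho_ty_t)\|$ is $C\rho_t$-Lipschitz, and $\rho_t\le\sqrt{n/\bar\rho_t}$. By (T1), the bound \eqref{ind} at time $t$ therefore implies
\begin{equation}\label{Nmom}
\|\sqrt{N_t}\|_{(p)}\le CL\sqrt{n/\bar\rho_t}\quad\text{for }p=L^2 .
\end{equation}
By Markov's inequality, $N_t\le CL^2n/\bar\rho_t$ with probability at least $1-e^{-L^2}$.

\emph{Step 2: the effect of the other observations.} Assume \eqref{ind} up to time $t$, and fix $i$. We construct an event $\mathcal G_{t,i}$ of probability at least $1-e^{-cL^2}$ that involves neither $z_i$ nor $\chi_i$. On it, for all $|z_i|\le L$ and $|\chi_i|\le2$, we will have $W\in\cK$, $\|H\|\le C/\sqrt\lambda$ and
\begin{equation}\label{field}
|(Hv_k)_i|\le\kappa/\bar\rho_k\quad\text{for }k\le t .
\end{equation}
The case $t=-1$, in which \eqref{field} is empty, is included.

A superscript $\circ$ refers to the system with row $i$ deleted, and a prime deletes coordinate $i$ from a vector of the full system. Let $h=W^\circ W_i/d$, which is column $i$ of $H$ without its diagonal entry. For $l<j$, let $J_{j,l}=(S^\circ D_{j-1}^\circ)\cdots(S^\circ D_{l+1}^\circ)$, with $J_{l+1,l}=I$. The event $\mathcal G_{t,i}$ requires the following.
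\begin{enumerate}[(a)]
\item With $z_i$ set to zero, $\|z\|\le3\sqrt n$ and the singular values of $W$ are within $3\sqrt n$ of $\sqrt d$.
\item $N_k^\circ\le CL^2n/\bar\rho_k$ for $k\le t$.
\item $|\langle u,h\rangle|\le CL\|u\|/\sqrt d$ for all $|z_i|\le L$, whenever $u$ is some $v_k^\circ$ or a row of some $J_{j,l}$.
\end{enumerate}
Conditions (a) and (b) have the required probability by (T2) and Step 1. In (c), there are at most $n^2$ vectors $u$, all independent of $W_i$, and $\|(W^\circ)^\top u\|\le2\sqrt d\|u\|$ under (a). The entry $z_i$ contributes at most $2L\|u\|/\sqrt d$ to $\langle u,h\rangle$. The rest is conditionally normal with standard deviation at most $2\|u\|/\sqrt d$. So (c) has the required probability too.

Condition (a) gives the claims about $\cK$ and $\|H\|$. We prove \eqref{field} by induction on $k$. If it holds before time $k$, then
\begin{equation}\label{site}
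|y_{j+1,i}-g_j(y_{j,i})|\le3\kappa/\bar\rho_j\quad\text{for }j<k .
\end{equation}
Hence $|y_{j,i}|\le2L$ and $|v_{j,i}|\le2L/\bar\rho_j$ for $j\le k$. For $j\le k$, define a linear term and a remainder,
\[
\ell_j:=\sum_{l<j}v_{l,i}J_{j,l}h,\qquad q_j:=v_j'-v_j^\circ-D_j^\circ\ell_j .
\]
By (c), $\|\ell_j\|_\infty\le CL^3/\sqrt d\le1/\bar\rho_j$. We have $q_0=0$, and \eqref{forced} gives $y_j'=y_j^\circ+\ell_j+S^\circ q_{j-1}$ for $j\ge1$. Since $|g_j''|\le2\rho_jg_j'$, Taylor's theorem gives
\[
|g_j(y+r)-g_j(y)-g_j'(y)r|\le C\rho_jr^2g_j'(y)\quad\text{for }|r|\le1/\rho_j .
\]
Together with the fact that $g_j$ is $1$-Lipschitz, this yields
\[
\|q_j\|\le\|S^\circ\|\|q_{j-1}\|+C\rho_j\|\ell_j\|_\infty^2\sqrt{N_j^\circ} .
\]
By (b), $\|q_k\|\le CL^8\sqrt{n\bar\rho_k}/d$. Finally,
\[
(Hv_k)_i=H_{ii}v_{k,i}+\langle h,v_k^\circ\rangle+\langle h,D_k^\circ\ell_k\rangle+\langle h,q_k\rangle .
\]
The first two terms are at most $CL\lambda^{-1/2}/\bar\rho_k$ in modulus. The last two vanish if $k=0$. Otherwise the third is at most $\|h\|_\infty\|\ell_k\|_\infty N_k^\circ\le CL^6\lambda^{-1}/\bar\rho_k$. The fourth is at most $\|H\|\|q_k\|\le CL^8\lambda^{-3/2}/\bar\rho_k$, because $\bar\rho_k^3\le n$. As $\lambda\ge L^{20}$, this proves \eqref{field}.

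\emph{Step 3: a single observation.} Assume \eqref{ind} before time $t$, and work on $\mathcal G_{t-1,i}$. Hold everything fixed except $z_i\in[-L,L]$ and $\chi_i\in[-2,2]$, and drop the index $i$. By Step 2, \eqref{site} holds for all $j<t$.

Call a time $k<t$ \emph{soft} if $|\tanh(\rho_ky_k)|\le4\kappa$. In that case $\rho_k|y_k|\le5\kappa$, and if $k\ge1$, \eqref{site} gives
\[
|\tanh(\rho_{k-1}y_{k-1})|\le\rho_{k-1}|y_k|+3\kappa\le4\kappa .
\]
So all earlier times are soft as well. At a soft time, $g_k'(y_k)\ge1-16\kappa^2$ and $|g_k(y_k)-y_k|\le CL\kappa^2$. Summing \eqref{site} shows that
\begin{equation}\label{soft}
k\text{ is soft}\quad\Longrightarrow\quad|y_{k+1}-z|\le CL^{-3}.
\end{equation}

Let $\mathcal I=[-L/\rho_t,L/\rho_t]$. If $y_t\in\mathcal I$ and $t\ge1$, then $t-1$ is soft, by \eqref{site} and $\rho_t\ge L^{10}\rho_{t-1}$. So whenever $y_t\in\mathcal I$, including when $t=0$, \eqref{soft} and \eqref{partials} give
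\begin{equation}\label{local}
\frac{\varphi(z)}{\varphi(y_t)}=1+O(L^{-2}),\quad\frac{\partial y_t}{\partial z}=1+O(L^{-2}),\quad\frac{\partial y_t}{\partial\chi}=\sum_{j\le t}f_j\big(1+O(L^{-2})\big).
\end{equation}
The map $z\mapsto y_t$ thus has positive derivative whenever its value is in $\mathcal I$. It follows that it takes each value in $\mathcal I$ at most once.

It also takes every value of modulus at most $L/(2\bar\rho_t)$. Indeed, if $y_ky_{k+1}\le0$, then $k$ is soft by \eqref{site}. So \eqref{soft} shows inductively that every $y_k$ has the sign of $z$ when $z=\pm L$. At these endpoints, either $y_t\notin\mathcal I$ or $|y_t|\ge L-1$. The intermediate value theorem now applies.

We may therefore change variables from $z$ to $y_t$. Outside $\mathcal I$ we have $g_t'\le4e^{-2L}$, and the integral of $g_t'\varphi$ over $|y|>L/(2\bar\rho_t)$ is at most $4e^{-L}$. Both are negligible next to $\psi(\rho_t)\ge cn^{-1/3}$. Hence
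\[
\int_{-L}^Lg_t'(y_t)\varphi(z)\,dz=\psi(\rho_t)\big(1+O(L^{-2})\big).
\]
This proves \eqref{ind} at time $t$ and closes the induction.

The same change of variables, with the last part of \eqref{local} and the bound $|\partial y_t/\partial\chi|\le2\sum_{j\le t}|f_j|$ outside $\mathcal I$, gives
\[
\frac{\partial}{\partial\chi}\int_{-L}^Lg_t(y_t)\varphi(z)\,dz=\psi(\rho_t)\Big(\sum_{j\le t}f_j+O(L^{-2})\sum_{j\le t}|f_j|\Big).
\]
When $\chi_i=0$, negating the row $W_i$ negates $v_{t,i}$, so $\E v_{t,i}=0$. We now integrate in $\chi_i$, using $|v_{t,i}|\le C\sqrt n$ off $\mathcal G_{t-1,i}\cap\{|z_i|\le L\}$. The result is
\begin{equation}\label{mean}
\E v_{t,i}=\chi_i\psi(\rho_t)\Big(\sum_{j\le t}f_j+O(L^{-2})\sum_{j\le t}|f_j|\Big)+O(e^{-cL^2}).
\end{equation}

\emph{Step 4: concentration and uniformity.} Return to the original $\chi$, for which $\chi_i^2=1+O(\kappa)$. The gradient of $\langle\chi,v_t\rangle/n$ in $W$ has norm at most $C\sqrt{N_t}/n$. By (T1) and \eqref{Nmom}, this quantity is within $CL^2/\sqrt{n\bar\rho_t}$ of its mean with probability at least $1-e^{-L^2}$. With \eqref{mean}, this gives \eqref{R2} with $\langle\chi,v_t\rangle/(n\psi(\rho_t))$ in place of $B_t$. Steps 1 and 2 give \eqref{R1} with $\kappa$ in place of $2\kappa$.

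For fixed $f$, all these bounds hold together with probability at least $1-e^{-cL^2}$. Since $T\le\log n$, the set $\cF$ has an $n^{-3}$-net of size $e^{O(L)}$. Moving $f$ to the net changes each $y_t$ by at most $n^{-2}$ in norm. A union bound thus makes the estimates uniform in $f$.

It remains to treat $B_t$ when $\tau_t>\rho_t=n^{1/3}$. Since $1-|\tanh y|\le\sech^2y$,
\begin{equation}\label{cap}
\|\tanh(\tau_ty_t)-\rho_tv_t\|_1\le\sum_i(1-\rho_t|v_{t,i}|)\le N_t .
\end{equation}
So the additional error is at most $CL^2n^{-1/3}=CL^2\sqrt{\bar\rho_t/n}$.
\end{proof}

To prove failure at all times, we also need to know that the undecided labels die out.

\begin{lemma}\label{dieout}
Let $T^*$ be the first time with $\tau_{T^*}\ge n$, and suppose $T^*\le\log n$. Run \eqref{forced} with $\tau_t$ in place of $\rho_t$. With probability tending to one, for every $f\in[-\kappa,\kappa]^{T^*+1}$, at most $\sqrt n$ indices satisfy $|\tanh(\tau_ty_{t,i})|\le4\kappa$ for all $t\le T^*$.
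\end{lemma}

\begin{proof}
Restrict attention to $W\in\cK$ with $\|H\|\le C/\sqrt\lambda$. After $f$ is moved to an $n^{-3}$-net, each such index satisfies
\begin{equation}\label{stay}
|y_{t,i}|\le6\kappa/\tau_t\ \text{ for }t<T^*,\qquad|y_{T^*,i}|\le1/n .
\end{equation}
Fix a net point, a set $I$ of $k=\lceil\sqrt n\rceil$ indices, and all entries of $W$ except $z_I$. Suppose that two values of $z_I$, differing by $u$, both give \eqref{stay} throughout $I$. Subtract the two recursions. The result has the form \eqref{diff}, with secant slopes in $[0,1]$ in place of $D_t$, and the slopes on $I$ are at least $1-36\kappa^2$. So the two values of $y_{T^*,I}$ differ by $u+o(\|u\|)$. It follows that $\|u\|\le4\sqrt k/n$.

These values of $z_I$ therefore lie in a ball of volume at most $(C/n)^k$. A union bound over $I$ and the net gives total probability at most $e^{O(L)}\binom nk(C/n)^k\to0$.
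\end{proof}

\subsection{Success and failure}

\begin{proof}[Proof of Theorem~\ref{phase}]
The EM iterates correspond to $f_0=b$ and $f_{t+1}=K\mu_t/\tau_t$. For this sequence and any horizon $T$, \eqref{labels} gives
\[
m_t=\tanh(\tau_ty_t),\quad\mu_t=\rho_t\psi(\rho_t)B_t\quad(t\le T),\qquad f_{t+1}=K\psi(\tau_t)B_t\quad(t<T).
\]
Lemma~\ref{response} is uniform in $f$. It therefore applies to this random sequence at time $t$ as long as $f_0,\dots,f_t$ obey the constraints of $\cF$. Recall that $b\ge\sqrt{K/n}/L$.

\emph{A test for success.} Suppose that $f_T\ge\tilde f$, and that $(f_0,\dots,f_{T-1},\tilde f)$ belongs to $\cF$ and has $KB_T\ge L$. We claim that EM succeeds. The quantity $B_T$ is non-decreasing in the last coordinate of $f$, so $KB_T\ge L$ for the true sequence too. Also $\|y_T-f_T\chi\|_n\le C$. If $f_T$ exceeds a large constant, then \eqref{fact}, applied to $p_i=\eta_i\tau_Ty_{T,i}$, gives $\mu_T\ge c\|m_T\|_n>0$. Otherwise $\|m_T\|_n\le C\min(1,\tau_T)\le C\rho_T\psi(\rho_T)$. In both cases, Lemma~\ref{criteria}(i) applies.

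If $b>\kappa$ or $K>L^{10}n^{1/3}$, take $T=0$ and $\tilde f=\min\{b,\kappa\}$. Then $\tilde f\ge L^4n^{-1/3}$ and $K\tilde f\ge L^{14}$. By \eqref{R2}, $B_0\ge\tilde f/2$, so EM succeeds. Since $\Gamma\ge1$ here, this case is settled. From now on, $b\le\kappa$ and $K\le L^{10}n^{1/3}$. In particular, $K$ times the last term of \eqref{R2} is at most $CL^{12}$.

\emph{The growth phase.} Let $b_t:=b\prod_{j<t}(1+K\psi(\tau_j))$, and let $t_1$ be the first time with $\tau_t>KL^{-20}$. For $t<t_1$,
\[
\max\{1,\tau_t\}\le KL^{-20}\le n^{1/3}L^{-10}\qquad\text{and}\qquad K\psi(\tau_t)\ge cL^{20}.
\]
Since $\lambda\ge L^{20}$, we also have
\begin{equation}\label{tail}
\prod_{t\ge t_1}\big(1+2K\psi(\tau_t)\big)\le CL^{20},\qquad\text{so}\qquad Kb_{t_1}\le\Gamma\le CL^{20}Kb_{t_1}.
\end{equation}
Let $k$ be the smaller of $t_1$ and the first time with $Kb_t\ge L^{-5}$. As $Kb\ge n^{-1/2}$, we have $k=o(\log n)$.

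We claim that $f_0,\dots,f_k$ are positive and obey the constraints, and that
\begin{equation}\label{track}
F_t:=\sum_{j\le t}f_j=b_t\big(1+O(L^{-2})\big)^t=(1+o(1))\,b_t\quad\text{for }t\le k .
\end{equation}
Suppose this holds up to a time $t<t_1$. The last term of \eqref{R2} is then at most $CL^{-8}\sqrt{K/n}\le CL^{-7}b$, so
\begin{equation}\label{next}
f_{t+1}=K\psi(\tau_t)F_t\big(1+O(L^{-2})\big).
\end{equation}
If $t<k$, this is positive and at most $2L^{-5}/\bar\rho_t$. Adding it to $F_t$ gives \eqref{track} at time $t+1$, which proves the claim.

\emph{Success.} Let $\Gamma\ge L^{50}$. If $k=t_1$, then \eqref{tail}, \eqref{track} and \eqref{R2} give $KB_k\ge cL^{30}-CL^{12}$. The test applies with $T=k$ and $\tilde f=f_k$.

If $k<t_1$, then $Kb_k\ge L^{-5}$, and \eqref{next} gives $f_{k+1}\ge\tilde f:=L^{-6}/\bar\rho_k$. Here $K\tilde f\ge L^{14}$, and $T=k+1$ is a horizon. By \eqref{R2}, the sequence ending in $\tilde f$ has $KB_T\ge L^{14}/2-CL^{12}$. The test applies again.

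\emph{Failure up to the last horizon.} Let $\Gamma\le L^{-50}$. Then $k=t_1$, and $Kb\le\Gamma$ forces $K\le L^{-32}n^{1/3}$. Let $T$ be the first time with $\tau_T>n^{1/3}L^{-10}$. We have $t_1\le T\le T^*=o(\log n)$, so $T$ is a horizon. Put
\[
U_t:=K\Big(\sum_{j\le t}|f_j|+L^3n^{-1/3}\Big).
\]
By \eqref{track}, $U_{t_1}\le2L^{-29}$. While the constraints hold, \eqref{R2} gives $K|B_t|\le2U_t$. For $t<T$, it follows that $|f_{t+1}|\le2\psi(\tau_t)U_t$ and $U_{t+1}\le(1+2K\psi(\tau_t))U_t$. By \eqref{tail} and induction, $U_t\le CL^{-9}$ and the constraints hold through time $T$. Consequently,
\begin{equation}\label{smallmu}
K|\mu_t|\le CL^{-9}\quad\text{for }t\le T .
\end{equation}

\emph{Failure at all later times.} At time $t$, call an index $i$ \emph{undecided} if $|m_{t,i}|\le4\kappa$, and \emph{disturbed} if $|K\mu_t\chi_i+(Hm_t)_i|>3\kappa$. By \eqref{labels}, an index that is neither satisfies
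\begin{equation}\label{lock}
\sign(m_{t,i})\,m_{t+1,i}\ge\tanh(\lambda\kappa)\ge1-1/n .
\end{equation}
By \eqref{R1} and \eqref{smallmu}, no index is disturbed before time $T$.

Let $m^*:=\rho_Tv_T$ and $R:=\lceil L^{13}n^{2/3}\rceil$. By \eqref{R1}, $\|Hm^*\|_\infty\le2\kappa$ and $N_T\le CL^{12}n^{2/3}$. We show by induction that the following hold for $T\le t\le T^*+1$:
\[
\|m_t-m^*\|_1\le R,\qquad K|\mu_t|\le CL^{-9},\qquad\#\{i\text{ disturbed at time }t\}\le n^{2/5}.
\]
The first bound holds at $t=T$ by \eqref{cap}. It implies the second, by \eqref{smallmu} and $KR/n\le CL^{-19}$.

It also implies the third. Indeed, $(m_t-m^*)/2$ is a convex combination of $R$-sparse vectors in $[-1,1]^n$. Suppose that $j=\lceil n^{2/5}\rceil$ coordinates of $H(m_t-m^*)$ exceed $\kappa/2$ in modulus. Testing against their signs in \eqref{good} gives $j\kappa/2\le C\sqrt{RL/d}\sqrt{jR}$. Thus $j\le CL^{35}n^{1/3}$, a contradiction.

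For the inductive step, note from \eqref{cap} that at most $2N_T$ indices are undecided at time $T$. Any other index that has not been disturbed through time $t$ has $|m_{t+1,i}-m_i^*|\le1-|m_i^*|+1/n$, by \eqref{lock}. Hence
\[
\|m_{t+1}-m^*\|_1\le N_T+1+2(2N_T+Ln^{2/5})\le R,
\]
which completes the induction.

In particular, $|f_t|\le\kappa$ for $t\le T^*$. By Lemma~\ref{dieout}, at most $\sqrt n$ indices are undecided at every time up to $T^*$. At most $Ln^{2/5}\le\sqrt n$ indices are disturbed at some time up to $T^*+1$. By \eqref{lock}, every remaining index has $|m_{T^*+1,i}|\ge1-1/n$, and it also has $|(Hm_{T^*+1})_i|\le4\kappa$. Lemma~\ref{criteria}(iii) now gives $K|\mu_t|\le1$ for all later $t$. Thus EM fails.
\end{proof}

\end{document}
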